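# Partial Transfer Learning Without Knowing the Matching: Valid Inference and the Exact Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Partial Transfer Learning (PTL) estimates a causal coefficient more precisely than Double/Debiased Machine Learning (DML) by importing confounder coefficients from source samples. It must be told which source shares which coefficients with the target. We remove this requirement in the Gaussian linear model with many confounders of comparable strength. Assuming only that each coefficient is shared with some unknown source, we construct an estimator that is asymptotically normal uniformly over all matchings, including those that cannot be recovered. Its asymptotic variance never exceeds that of DML. For discrepancies on the scale of the sampling error, we find the exact local minimax variance and prove that the estimator attains it adaptively, under bandable correlated designs and covariate shift. With large sources, it matches oracle PTL once the scaled discrepancies diverge, however slowly. With sources comparable in size to the target, the theory covers every transfer assumption given by a cone. The value of such an assumption depends only on its Zariski closure, and an algebraic criterion decides, for every well-conditioned design, whether DML can be improved at all.

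**Keywords** Partial Transfer Learning; Unknown Matching; Efficiency Bound; Causal Inference

## 1 Introduction

Transfer learning in high-dimensional regression usually treats a source as either close to the target or useless (Li *et al.*, 2022; Tian and Feng, 2023). He *et al.* (2024) let transferability vary across features. Qu (n.d.) brings a partial form of transfer to causal inference: the causal coefficients may all differ, while source $k$ shares a known block $\mathcal J_k$ of confounder coefficients with the target. With large sources, the resulting PTL estimator has variance $\sigma_0^2/\mathbb E D^2$, where $D$ is the treatment. DML (Chernozhukov *et al.*, 2018) has variance $\sigma_0^2/\mathbb V(U)$, where $U$ is the part of $D$ left unexplained by the confounders. The gain is large when confounding is strong.

The blocks are seldom known, and Qu (Section 9) leaves this matching problem open. Detecting them first does not solve it. A discrepancy comparable to a standard error cannot be detected reliably, and such discrepancies accumulate over the confounders.

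Existing theory is mostly discouraging. Under unrestricted source bias, honest intervals cannot improve on the target-only rate (Chen *et al.*, 2025; Meng and Li, 2026). When an unknown set of instruments is valid, one can use union or sampling intervals (Kang *et al.*, 2022; Guo, 2023), or moments valid on a union of models (Sun *et al.*, 2023). You *et al.* (2026) obtain sharp confidence balls for a mean vector when some unknown studies are reliable, as the error probability tends to zero. These formulations have one unknown valid set. Here each of many confounders has its own, and we want the exact variance for a scalar effect.

Our approach uses statistics that have mean zero under every admissible matching. Constructing such statistics from polynomial constraints goes back to Wijsman (1958) and Kagan and Palamodov (1967). Their role in eliminating incidental parameters is developed by Bonhomme (2012) and Argañaraz and Escanciano (2026). We use them as control variates, as Yang and Ding (2020) do with linear contrasts. We index efficiency by the empirical distribution of the incidental parameters, following Bickel and Klaassen (1986).

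The paper makes three contributions.

1. It gives an estimator with uniformly valid Wald intervals that needs no matching, majority rule or separation condition (Theorem 1.1). The same estimator recovers the whole gain of oracle PTL when the discrepancies diverge (Theorem 1.2).
2. It determines the exact price of an undetectable matching, among all estimators (Theorem 2.1). Correlated confounders put this problem outside the theory of independent incidental parameters. We handle them by tapering the least favorable parameters within the cone.
3. It characterizes the transfer assumptions and configurations under which any improvement on DML is possible (Theorem 2.2).

## 2 Notation and Organization

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The symbols $\otimes$, $\bigoplus$ and $C^+$ denote the Kronecker product, a block-diagonal sum and the pseudoinverse. Vectors in $\mathbb R^{K+1}$ are indexed from zero, and $e_0=(1,0,\dots,0)^\top$. The ideal of real polynomials vanishing on a set $\mathcal C$ is $\mathbb I(\mathcal C)$. Its common zero set is the Zariski closure of $\mathcal C$. A *loss* is a bounded continuous function $\ell(t)\ge0$ that is nondecreasing in $|t|$.

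Section 3 gives the model, Section 4 the estimator and Section 5 the efficiency theory. Section 6 works out examples, and Section 7 concludes. Conditions and proofs are in the appendix.

## 3 Underlying Model

Sample $k=0$ is the target and samples $k=1,\dots,K$ are the sources, with $K$ fixed. They are independent, with sizes $n_k$, and we put $n=n_0$. For each $k$,

$$Y^{(k)}=D^{(k)}\rho_k+\mathbf X^{(k)}\beta^{(k)}+V^{(k)},\qquad V^{(k)}\sim N(0,\sigma_k^2I),\tag{1}$$

$$D^{(k)}=\mathbf X_S^{(k)}\gamma^{(k)}+U^{(k)},\qquad \mathbf X_S^{(k)\top}U^{(k)}=0.\tag{2}$$

The errors are independent of the regressors, the $\sigma_k>0$ are fixed and unknown, and $\rho_0\in\mathbb R$ is the parameter of interest. There are $q$ covariates, possibly $q\gg n$.

The set $S=\{1,\dots,m\}$ contains the confounders, that is, the covariates that predict treatment. It concerns only $(D,\mathbf X)$, and we take it as given. We condition on all $D^{(k)}$ and $\mathbf X_S^{(k)}$, so (2) is a least squares decomposition. The designs may differ between samples.

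The scaled discrepancies of confounder $j$ are

$$\mu_j=\sqrt n\,\big(\beta_j^{(0)}-\beta_j^{(k)}\big)_{k=1}^K\in\mathbb R^K .$$

A *transfer assumption* states that $\mu_j\in\mathcal M$ for all $j\in S$, where $\mathcal M$ is a nonempty closed cone, not necessarily convex. Cones describe the assumptions that do not depend on the unit in which a covariate is measured. Qu's model with unknown blocks is the *matching cone*

$$\mathcal M_*=\{\nu\in\mathbb R^K:P_*(\nu)=0\},\qquad P_*(\nu)=\nu_1\cdots\nu_K .\tag{3}$$

The parameter space $\Theta_n$ consists of all $(\rho_k,\beta^{(k)})_{k=0}^K$ with $\mu\in\mathcal M^m$ and $\beta_{S^c}^{(k)}\in\mathcal B_n$. Here $\mathcal B_n$ is a class containing zero, such as the sparse vectors. No bound is placed on $\rho_k$, $\beta_S^{(k)}$ or $\mu$.

Let $d_0=\mathbf 1\in\mathbb R^K$, and for $k\ge1$ let $d_k$ be minus the $k$-th unit vector. Define

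$$\Sigma_k=\frac{\mathbf X_S^{(k)\top}\mathbf X_S^{(k)}}{n_k},\qquad \Omega_k=\frac{n\sigma_k^2}{n_k}\Sigma_k^{-1},\qquad \Omega=\sum_{k=0}^K\Omega_k\otimes d_kd_k^\top,\qquad \Lambda_n=\operatorname{diag}\Big(\frac{n\sigma_k^2}{\|U^{(k)}\|^2}\Big).$$

Let $\Gamma$ have columns $\sqrt m\,\gamma^{(k)}\otimes d_k$, $k=0,\dots,K$. If the $\beta_{S^c}^{(k)}$ were known, least squares in each sample would give estimates $\rho^\circ$ of $\rho=(\rho_k)$ and $W^\circ$ of $\mu$ satisfying

$$\sqrt n(\rho^\circ-\rho)=\eta,\qquad W^\circ=\mu+\xi-m^{-1/2}\Gamma\eta .\tag{4}$$

Here $\eta\sim N(0,\Lambda_n)$ and $\xi=\sum_k\xi^{(k)}\otimes d_k$ with $\xi^{(k)}\sim N(0,\Omega_k)$, all independent.

The two benchmarks are the DML variance $\Lambda_{n,00}$ and the oracle PTL variance $\sigma_0^2/Q_n$, where $Q_n=\|D^{(0)}\|^2/n$.

## 4 Transfer Without Source Detection

### 4.1. The Estimator

A *window* $I$ is an interval of $L$ consecutive indices in $S$. Its *mark* is $x_I=(\Gamma_I,\Omega_{II},z_I)$, where $z=\sqrt m\,\Sigma_0\gamma^{(0)}$. We write a generic mark as $x=(\Gamma_x,C_x,z_x)$.

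The components of the operator $\partial^*=w-C_x\nabla_w$ commute. For $\zeta\sim N(0,C_x)$, Gaussian integration by parts gives $\mathbb E(\partial_i^*h)(\nu+\zeta)=\nu_i\,\mathbb Eh(\nu+\zeta)$. Hence, for every polynomial $P$ and every smooth $h$ with polynomially bounded derivatives,

$$\mathbb E\,[P(\partial^*)h](\nu+\zeta)=P(\nu)\,\mathbb Eh(\nu+\zeta).\tag{5}$$

If $P\in\mathbb I(\mathcal M^L)$, this is zero for every $\nu\in\mathcal M^L$.

Let $\kappa$ be a smooth compactly supported function equal to one on the unit ball. Our *dictionary* $\psi_1,\psi_2,\dots$ is a fixed enumeration of the functions

$$\psi(x,w)=g(x)\,\kappa(x/R)\;P(\partial^*)\,\kappa(w/R).\tag{6}$$

Here $L,R\in\mathbb N$, $g$ is a monomial, and $P$ runs through a linear basis of $\mathbb I(\mathcal M^L)$. For the matching cone we also include, with $L=1$,

$$\psi^R(x,w)=z_x\,\kappa(x/R)\sum_{k=1}^KP_*(\partial^*)\Big[\kappa(w_k/R)\prod_{l\ne k}\frac{w_l}{1+w_l^2}\Big].\tag{7}$$

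Each dictionary function is bounded, and so is each of its derivatives in $(x,w)$.

**Meta-Algorithm-1 (Matching-Free Partial Transfer Learning)**

1) *From separate fits in each sample, obtain pilot estimates $\tilde\rho_0$, $W$ and $\hat\sigma_k^2$ of $\rho_0$, $\mu$ and $\sigma_k^2$. Substitute $\hat\sigma_k^2$ to get $\hat\Omega$, $\hat\Lambda$ and $\hat x_I$.*

2) *For $b=1,\dots,B$, sum over all windows of the length of $\psi_b$ to form*
$$\hat\Psi_b(w)=m^{-1/2}\sum_I\psi_b(\hat x_I,w_I).$$
*Put $\hat H=m^{-1/2}\nabla\hat\Psi(W)\Gamma$, where $\nabla\hat\Psi$ is the Jacobian.*

3) *Let $\hat\Xi$ be the positive semidefinite part of the matrix with entries $m^{-1}\sum_{I,I'}\chi^{bb'}_{II'}$. Writing $\psi=\psi_b(\hat x_I,W_I)$, $\psi'=\psi_{b'}(\hat x_{I'},W_{I'})$ and $A=\hat\Omega_{II'}$,*
$$\chi^{bb'}_{II'}=\begin{cases}\psi\psi', & \max_k\|(\Sigma_k^{-1})_{II'}\|_F>m^{-1/6},\\ \nabla\psi^\top A\nabla\psi'-\tfrac12\operatorname{tr}(\nabla^2\psi\,A\,\nabla^2\psi'A^\top), & \text{otherwise.}\end{cases}\tag{8}$$

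4) *Let $\hat a$ minimize $\hat v[a]+\|a\|^2/B$, where*
$$\hat v[a]=(e_0-\hat H^\top a)^\top\hat\Lambda(e_0-\hat H^\top a)+a^\top\hat\Xi a .$$

5) *Output $\hat\rho=\tilde\rho_0+n^{-1/2}\hat a^\top\hat\Psi(W)$ and $\hat v=\hat v[\hat a]$.*

### 4.2. Remarks

(R1): The algorithm never searches over matchings. For fixed $B$, steps 2–5 take $O(m^2)$ operations, and the sources need only supply regression summaries.

(R2): Since $\hat v\le\hat v[0]=\hat\Lambda_{00}$, the Wald interval is never longer than the target-only interval.

(R3): The pilot only has to approximate (4). Proposition 1 in the appendix verifies this for least squares, and for a Lasso pilot when $q\gg n$.

### 4.3. Theorems

Condition (C1) in Appendix A.1 asks for well-conditioned designs and $m\to\infty$ confounders with loadings $O(m^{-1/2})$. Condition (C2) concerns the pilot.

**Theorem 1.1 (Uniform validity)**

Under (C1)–(C2), let $B=B_n\to\infty$ sufficiently slowly. The admissible speed does not depend on the parameter in $\Theta_n$. Then

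$$\sup_{\Theta_n}\,\sup_t\Big|\mathbb P\Big(\sqrt{n/\hat v}\,(\hat\rho-\rho_0)\le t\Big)-\Phi(t)\Big|\to0 .$$

Moreover, $\hat v-v_n\xrightarrow{p}0$ uniformly over $\Theta_n$, for nonrandom parameter-dependent numbers $v_n$ with

$$\sigma_0^2/Q_n\le v_n\le\Lambda_{n,00}.$$

We use this choice of $B_n$ from now on.

**Theorem 1.2 (Oracle efficiency)**

Under (C1)–(C2), let $\mathcal M=\mathcal M_*$ and $n_k/n\to\infty$ for all $k\ge1$. Choose $k_j$ with $\mu_{jk_j}=0$. If, for every fixed $R$,

$$\#\{j:|\mu_{jl}|\le R\text{ for some }l\ne k_j\}=o(m),\tag{9}$$

then $v_n-\sigma_0^2/Q_n\to0$.

Condition (9) contains no logarithmic factor, and it allows $o(m)$ confounders to be arbitrarily ambiguous.

## 5 Efficiency Under Unknown Matching

### 5.1. The Bound

We now consider bounded $\mu_j$, the case in which detection fails. A parameter sequence has *profile* $G=(G_L)_{L\ge1}$ if, for each $L$, the empirical law of $(x_I,\mu_I)$ over windows of length $L$ converges weakly to a compactly supported law $G_L$. Under (C1), every sequence with bounded $\mu_j$ has a subsequence with a profile. Below, $G$ is always the profile of some sequence in $\Theta_n$.

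Let $\Lambda=\lim\Lambda_n$. Sources are *comparable* if all $n_k=O(n)$. They are *dominant* if $n_k/n\to\infty$ for all $k\ge1$, which is Qu's regime. In the dominant case, delete rows and columns $1,\dots,K$ of $\Lambda$, and columns $1,\dots,K$ of $\Gamma_x$, in the following definition.

Draw $(x,\nu)\sim G_L$, and observe $x$ and $w=\nu+\zeta$ with $\zeta\sim N(0,C_x)$. The score for the causal coefficients is

$$s=\mathbb E[\Gamma_x^\top C_x^+\zeta\mid x,w].$$

For a polynomial $P$, let $P^\diamond=P(\partial^*)1$ be its Hermite version, whose conditional mean is $P(\nu)$. Let $\Pi$ be the $L^2$ projection onto

$$\mathcal U_L=\overline{\operatorname{span}}\,\{g(x)P^\diamond(x,w):\ g\text{ a monomial},\ P\in\mathbb I(\mathcal M^L)\}.$$

Define

$$J_L=\frac1L\,\mathbb E\big[(\Pi s)(\Pi s)^\top\big],\qquad v^{(L)}=\big[(\Lambda^{-1}+J_L)^{-1}\big]_{00}.\tag{10}$$

### 5.2. Remarks

(R4): The parameters are deterministic, and the algorithm does not know $G$. The profile records the sizes of the discrepancies and their local arrangement, such as whether neighboring confounders tend to share a source.

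(R5): Formula (10) depends on $\mathcal M$ only through the polynomials that vanish on it. Replacing $\mathcal M$ by its Zariski closure therefore leaves the bound unchanged.

### 5.3. Theorems

Condition (C3) says that the designs can be approximated by banded ones. It covers autoregressive confounders and independent groups of bounded size. Condition (C4) says that the sources are comparable, with any cone, or dominant, with the matching cone.

**Theorem 2.1 (Exact efficiency bound)**

Assume (C1)–(C4). In the dominant case, assume also that the $K$ entries of $\nu$ are almost surely distinct under $G_1$. Then $v(G)=\lim_{L\to\infty}v^{(L)}$ exists, and the following hold for every loss $\ell$.

(i) Along every sequence with profile $G$, we have $\limsup v_n\le v(G)$. In particular,

$$\limsup_n\ \mathbb E\,\ell\big(\sqrt n(\hat\rho-\rho_0)\big)\le\mathbb E\,\ell\big(N(0,v(G))\big).$$

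(ii) For every estimator $\check\rho$, even one that knows $G$ and the $\sigma_k$, there is a sequence with profile $G$ along which

$$\liminf_n\ \mathbb E\,\ell\big(\sqrt n(\check\rho-\rho_0)\big)\ge\mathbb E\,\ell\big(N(0,v(G))\big).$$

Thus one estimator is exactly minimax at all these profiles simultaneously.

**Corollary 1 (Shortest intervals)**

Under the same conditions, suppose that along every sequence with profile $G$ an interval has asymptotic coverage at least $1-\alpha$ and half-length at most $(h+o_p(1))/\sqrt n$. Then $h\ge\Phi^{-1}(1-\alpha/2)\sqrt{v(G)}$. The Wald interval from Meta-Algorithm-1 attains this value, and its coverage is uniform over $\Theta_n$.

The next result does not need (C3).

**Theorem 2.2 (When DML can be improved)**

Assume (C1), (C2) and (C4), with comparable sources. Consider the condition

$$G_1\big(\Gamma_xe_0\ne0\ \text{ and }\ \mathbf 1^\top\nabla P(\nu)\ne0\big)>0\quad\text{for some }P\in\mathbb I(\mathcal M).\tag{11}$$

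If (11) holds, there is $v'<\Lambda_{00}$ such that $\limsup v_n\le v'$ along every sequence with profile $G$. If (11) fails, Theorem 2.1(ii) holds with the DML variance $\Lambda_{00}$ in place of $v(G)$.

Geometrically, (11) says that a positive share of the confounding lies at points where $\mathbf 1$ is not in the Zariski tangent space of $\mathcal M$.

## 6 Examples

### 6.1. Two Dominant Sources

Let $K=2$ and $\Sigma_0=I$, and let the sites be independent under $G$. Then $J_L=J_1$. Indeed, the projected one-site scores lie in $\mathcal U_L$, and by Lemma 3 the residuals are limits of combinations of likelihood ratios orthogonal to $\mathcal U_L$.

Suppose the two sources differ by $\Delta\sigma_0/\sqrt n\neq0$ at every confounder. Then

$$v(G)=\lim\frac{\sigma_0^2}{\|U^{(0)}\|^2/n+\iota\,\|\gamma^{(0)}\|^2}.$$

DML corresponds to $\iota=0$ and oracle PTL to $\iota=1$. By Lemma 3, $\iota$ is the residual variance of the standardized location score after regression on the two likelihood ratios.

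If source 1 happens to be right everywhere, this gives

$$\iota=1-\frac{\Delta^2}{e^{\Delta^2}-1}.$$

A gap of one standard error retains about 42% of the oracle's additional information, and a gap of two retains about 93%.

If instead a fair coin determines the right source at each confounder, then, with $Z\sim N(0,1)$,

$$\iota=1+\frac{\Delta^2}4-\frac{\Delta^2/4}{\mathbb E\tanh^2(\Delta^2/4+\Delta Z/2)}>0 .$$

This gain is available although every matching rule misassigns an expected fraction of at least $\Phi(-|\Delta|/2)$ of the confounders.

### 6.2. Comparable Sources

Suppose we assume that at least $r\ge1$ sources are right for each confounder. The ideal is generated by the products of $K-r+1$ distinct coordinates. So (11) holds exactly when a positive share of the confounding comes from confounders with *exactly* $r$ right sources.

In particular, if all sources are right but we may assume only $r<K$, no uniformly valid gain is possible. To see why, take $K=2$ and $r=1$. An error $t/\sqrt n$ in $\rho_0$ moves both estimated discrepancies by $t\gamma_j^{(0)}$ in magnitude. To first order, the same happens if a randomly chosen source is wrong by twice that amount.

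Finally, a cone with nonempty interior has $\mathbb I(\mathcal M)=\{0\}$. Assuming only that each target coefficient lies between the smallest and largest of two or more source coefficients therefore gives no improvement in this local minimax sense.

## 7 Discussion

When there are many confounders, a gain from partial transfer does not require identifying the transferable parts. Polynomial identities implied by the transfer assumption supply control variates. Theorem 2.1 shows that they extract all the first-order information available.

The results assume Gaussian errors and no dominant confounder. The exact constant requires bandable designs. For other well-conditioned designs we have proved validity, oracle efficiency and the criterion (11), but not the constant. If bounded and diverging nonzero discrepancies both occur in positive proportions, or if dominant sources tie, we claim only Theorem 1.1. We have not given a finite-sample rule for choosing $B$ or studied numerical performance.

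## REFERENCE

[1] Argañaraz, F., and J. C. Escanciano (2026). When is Neyman-orthogonal inference feasible? Existence and relevance. *arXiv:2303.11418*.

[2] Bickel, P., and C. Klaassen (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. *Advances in Applied Mathematics*, 7, 55-69.

[3] Bickel, P., Y. Ritov, and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, 37, 1705-1732.

[4] Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80, 1337-1385.

[5] Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143, 1-40.

[6] Chen, S., S. Li, B. Zhang, and T. Ye (2025). Minimax rates and adaptivity in combining experimental and observational data. *Journal of Causal Inference*, 13.

[7] Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21, C1-C68.

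[8] Davies, E. B. (1989). *Heat Kernels and Spectral Theory*. Cambridge University Press.

[9] Guo, Z. (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. *Journal of the Royal Statistical Society: Series B*, 85.

[10] He, Z., Y. Sun, J. Liu, and R. Li (2024). AdaTrans: Feature-wise and sample-wise adaptive transfer learning for high-dimensional regression. *arXiv:2403.13565*.

[11] Houdré, C., V. Pérez-Abreu, and D. Surgailis (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. *Journal of Fourier Analysis and Applications*, 4, 651-668.

[12] Kagan, A., and V. Palamodov (1967). Incomplete exponential families and unbiased minimum variance estimates. I. *Teoriya Veroyatnostei i ee Primeneniya*, 12, 39-50.

[13] Kang, H., Y. Lee, T. Cai, and D. Small (2022). Two robust tools for inference about causal effects with invalid instruments. *Biometrics*, 78, 24-34.

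[14] Le Cam, L., and G. Yang (1988). On the preservation of local asymptotic normality under information loss. *The Annals of Statistics*, 16, 483-520.

[15] Li, S., T. Cai, and H. Li (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society: Series B*, 84, 149-173.

[16] Meng, X., and Y. Li (2026). Fundamental limits of honest inference with heterogeneous transfer sources. *arXiv:2611.14684*.

[17] Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12, 211-227.

[18] Qu, X. (n.d.). Partial transfer learning under high-dimensional confounding: Estimation, prediction, and efficiency. Manuscript, Xiamen University.

[19] Raskutti, G., M. Wainwright, and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11, 2241-2259.

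[20] Simon, B. (1983). Semiclassical analysis of low lying eigenvalues. I. *Annales de l'Institut Henri Poincaré A*, 38, 295-308.

[21] Sun, B., Z. Liu, and E. Tchetgen Tchetgen (2023). Semiparametric efficient G-estimation with invalid instrumental variables. *Biometrika*, 110.

[22] Tian, Y., and Y. Feng (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118, 2684-2697.

[23] van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

[24] Wijsman, R. (1958). Incomplete sufficient statistics and similar tests. *The Annals of Mathematical Statistics*, 29, 1028-1045.

[25] Yang, S., and P. Ding (2020). Combining multiple observational data sources to estimate causal effects. *Journal of the American Statistical Association*, 115, 1540-1554.

[26] You, L., J. Yi, and L. Cao (2026). Honest confidence balls with auxiliary data. *arXiv:2612.13856*.

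# APPENDIX

## A Large Sample Properties of the Estimator

### A.1. Condition

(C1): $n,m\to\infty$. For a constant $c>0$ and all $k$, we have $n_k\ge cn$, and both $\|U^{(k)}\|^2/n_k$ and the eigenvalues of $\Sigma_k$ lie in $[c,1/c]$. Also $\sqrt m\|\gamma^{(k)}\|_\infty\le1/c$ and $\|z\|_\infty\le1/c$.

(C2): Uniformly over $\Theta_n$,
$$\sqrt n\,|\tilde\rho_0-\rho_0^\circ|+m^{-1/2}\|W-W^\circ\|_1+\sqrt m\max_k|\hat\sigma_k^2-\sigma_k^2|\xrightarrow{p}0 .$$

(C3): For each $\epsilon>0$ there is $M_0$ such that, for large $n$, every $\Sigma_k^{-1}$ is within $\epsilon$ in operator norm of a symmetric matrix of bandwidth $M_0$. By polynomial approximation of $t\mapsto1/t$, it is equivalent to require this of $\Sigma_k$.

(C4): $\Lambda_n\to\Lambda$. Either the sources are comparable, or they are dominant and $\mathcal M=\mathcal M_*$.

Under (C1), the quantities $\|\Omega\|$, $\|\Lambda_n\|$, $m^{-1/2}\|\Gamma\|$ and $Q_n$ are bounded. So are the marks of windows of any fixed length.

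**Proposition 1 (Pilots)**

Assume (C1) and $m=o(n)$. If $\mathcal B_n=\{0\}$, least squares satisfies (C2).

Alternatively, let $\mathcal B_n$ consist of the $s_0$-sparse vectors. Suppose $\mathbf X^{(k)}_{S^c}=\mathbf X_S^{(k)}\mathbf A_k+\mathbf E_k$, where the rows of $\mathbf E_k$ are i.i.d. centered Gaussian with covariance eigenvalues in $[c,1/c]$. If

$$ms_0\log q=o(n),\qquad \max_k\|\mathbf A_k\|_{\ell_1\to\ell_1}\,s_0\sqrt{\log q}=o(\sqrt m),$$

then (C2) holds for the Lasso that leaves $(D,\mathbf X_S)$ unpenalized, with penalty a sufficiently large multiple of $\sqrt{\log q/n_k}$. In both cases $\hat\sigma_k^2$ is the residual sum of squares divided by $n_k-m-1$.

*Proof.* The first case follows from $\hat\sigma_k^2-\sigma_k^2=O_p(n^{-1/2})$.

For the second, fix $k$ and let $\mathbf P_\perp$ project off $(D,\mathbf X_S)$. The penalized coefficients are the ordinary Lasso of $\mathbf P_\perp Y$ on $\mathbf P_\perp\mathbf E$, a Gaussian design with $n_k-m-1$ effective rows. Their error $\delta$ satisfies, uniformly (Bickel *et al.*, 2009; Raskutti *et al.*, 2010),

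$$\|\delta\|^2=O_p(s_0\log q/n_k),\qquad\|\delta\|_1=O_p(s_0\sqrt{\log q/n_k}),\qquad\|\mathbf P_\perp\mathbf E\delta\|^2=O_p(s_0\log q).$$

The unpenalized coefficients differ from those in (4) by two terms. The first is $-\mathbf A_k\delta$. It affects only $\beta_S$ and has $\ell_1$ norm $o_p(\sqrt{m/n})$.

The second is the regression of $-\mathbf E\delta$ on $(D,\mathbf X_S)$. Since $(I-\mathbf P_\perp)\mathbf E$ is independent of $\delta$, its Euclidean norm is $O_p(\sqrt{m/n_k}\,\|\delta\|)=o_p(n^{-1/2})$.

Finally, $\hat\sigma_k-\sigma_k=O_p(n^{-1/2}+\sqrt{s_0\log q/n})=o_p(m^{-1/2})$. □

### A.2. Theorem

**Lemma 1** Let $\xi\sim N(0,\Omega)$ with $\|\Omega\|=O(1)$, and let $F=F(\xi)$ be smooth with bounded derivatives.

(a) $\mathbb VF\le\|\Omega\|\,\mathbb E\|\nabla F\|^2$.

(b) Let $F=\sum_if_i(\xi_{I_i})$ with disjoint $I_i$. If the covariance of $(\xi_{I_i})_i$ is at most $(1+\epsilon)\bigoplus_i\Omega_{I_iI_i}$, then $\mathbb VF\le(1+\epsilon)\sum_i\mathbb Vf_i$.

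(c) If $\mathbb EF=0$, $\sup\|\nabla F\|=O(1)$ and $\sup\|\nabla^2F\|=o(1)$, then $\mathbb Ee^{itF}-e^{-t^2\mathbb VF/2}\to0$ for each $t$.

*Proof.* These facts are standard, and (c) is a form of Chatterjee's (2009) argument. Put $\xi_r=r\xi+\sqrt{1-r^2}\,\xi'$, where $\xi'$ is an independent copy. The Gaussian covariance identity (Houdré *et al.*, 1998) is

$$\operatorname{Cov}(F_1,F_2)=\int_0^1\mathbb E\,\nabla F_1(\xi)^\top\Omega\nabla F_2(\xi_r)\,dr .$$

It gives (a). For $F_1=F_2=F$, the integrand equals $\mathbb Eh^\top\Omega h$ with $h=\mathbb E[\nabla F(\xi_{\sqrt r})\mid\xi]$. The $i$-th block of $h$ is the corresponding vector for $f_i$, which gives (b).

For (c), let $A=\int_0^1\nabla F(\xi)^\top\Omega\,\mathbb E[\nabla F(\xi_r)\mid\xi]\,dr$. Then $\mathbb EA=\mathbb VF$, and $\mathbb VA\to0$ by (a). The characteristic function satisfies $\varphi'(t)=-t\,\mathbb E[Ae^{itF}]=-t\,\mathbb VF\,\varphi(t)+o(1)$ locally uniformly. Integrating this equation proves (c). □

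**Proof of Theorem 1.1.** First fix $B$. All bounds below are uniform over $\Theta_n$. Let $\Psi$ be $\hat\Psi$ with the true variances, and put

$$H=m^{-1/2}\,\mathbb E\nabla\Psi(\mu+\xi)\,\Gamma,\qquad \Xi=\mathbb V\,\Psi(\mu+\xi).$$

Define $v_n[a]$ like $\hat v[a]$, using $H$, $\Xi$ and $\Lambda_n$.

*Step 1: expansion.* Each index belongs to boundedly many windows. Hence the partial derivatives of $\Psi_b$ are $O(m^{-1/2})$, and $\|\nabla^2\Psi_b\|=O(m^{-1/2})$. The derivative of $\Psi_b$ in $\sigma_k^2$ is $O(\sqrt m)$. By (C2), (4), Taylor's formula and Lemma 1(a),

$$\hat H=H+o_p(1),\qquad \hat\Psi(W)=\Psi(\mu+\xi)-H\eta+o_p(1).\tag{12}$$

Also $H$ and $\Xi$ are bounded, and $\mathbb E\Psi(\mu+\xi)=0$ exactly, by (5).

*Step 2: variance estimation.* Call a pair of windows *near* if it falls in the first case of (8). For each $I$, we have $\sum_{I'}\|(\Sigma_k^{-1})_{II'}\|_F^2=O(1)$. So each window has $O(m^{1/3})$ near partners.

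Consider an entry of the matrix in step 3 of the algorithm as a function of $W$. It is the sum of three terms:

- $\nabla\Psi_b^\top\Omega\nabla\Psi_{b'}$, whose gradient has norm $O(m^{-1/2})$;
- the trace terms over all pairs, with partial derivatives $O(m^{-1})$;
- a correction over near pairs, with partial derivatives $O(m^{-2/3})$.

Its gradient therefore has Euclidean norm $O(m^{-1/6})$ and maximum norm $O(m^{-1/2})$. Its derivative in $\sigma_k^2$ is $O(m^{1/3})$. With error $o_p(1)$, we may thus replace $\hat\sigma$ by $\sigma$, then $W$ by $W^\circ$, and then $W^\circ$ by $\mu+\xi$. By Lemma 1(a), we may then replace the entry by its expectation.

Each near pair contributes its exact covariance, because the means vanish. For any other pair, let $\varphi(r)=\mathbb E\psi\psi'$ when the cross-covariance $A=\Omega_{II'}$ is replaced by $rA$. Then $\varphi(0)=0$, and Gaussian integration by parts gives

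$$\varphi'=\mathbb E\nabla\psi^\top A\nabla\psi',\qquad\varphi''=\mathbb E\operatorname{tr}(\nabla^2\psi A\nabla^2\psi'A^\top),\qquad\varphi'''=O(\|A\|_F^3).$$

Expanding at $r=1$ yields $\varphi(1)=\varphi'(1)-\varphi''(1)/2+O(\|A\|_F^3)$. The total bias is therefore $O(m^{-1/6})$. Taking the positive semidefinite part cannot increase the Frobenius error, so $\hat\Xi=\Xi+o_p(1)$.

*Step 3: nondegeneracy.* The number $v_n[a]$ is the variance of

$$E_a=\eta_0+a^\top\{\Psi(\mu+\xi)-H\eta\}.$$

Let $E_*=\eta_0/\Lambda_{n,00}+\gamma^{(0)\top}\Omega_0^{-1}\xi^{(0)}$, which has variance $Q_n/\sigma_0^2$. Integration by parts gives

$$\operatorname{Cov}(E_a,E_*)=(1-a^\top He_0)+a^\top He_0=1 .$$

By Cauchy–Schwarz, $v_n[a]\ge\sigma_0^2/Q_n$ for every $a$.

*Step 4: conclusion.* Let $a_n$ minimize $v_n[a]+\|a\|^2/B$, and put $v_n=v_n[a_n]\le v_n[0]=\Lambda_{n,00}$. The criterion is uniformly strongly convex, so $a_n=O(1)$, $\hat a-a_n=o_p(1)$ and $\hat v-v_n=o_p(1)$.

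By (12), $\sqrt n(\hat\rho-\rho_0)=E_{a_n}+o_p(1)$. Lemma 1(c) and the independence of $\eta$ and $\xi$ give the normal limit along every parameter sequence, hence uniformly.

Let $\Delta_n(B)$ be the supremum over $\Theta_n$ of the Kolmogorov distance plus $\mathbb E\min(1,|\hat v-v_n|)$. It tends to zero for each $B$. So there is $\bar B_n\to\infty$ with $\max_{B\le\bar B_n}\Delta_n(B)\to0$. Any $B_n\le\bar B_n$ tending to infinity is admissible. □

We record a consequence of the definition of $a_n$. For bounded coefficient vectors $a$ supported on a fixed finite part of the dictionary,

$$v_n\le v_n[a]+o(1).\tag{13}$$

**Proof of Theorem 1.2.** Fix a large $R$, and let $a$ put weight $1/Q_n$ on $\psi^R$. Fix $k$ and $w_k$, and let $|w_l|\to\infty$ for all $l\ne k$. The summands of (7) other than the $k$-th eventually vanish.

Let $h$ be the bracket in the $k$-th summand. Expanding $\prod_{l\ne k}\partial_l^*\,h$ gives $h\prod_{l\ne k}w_l$, which tends to $\kappa(w_k/R)$, plus terms that each omit at least one factor $w_l$. Those terms tend to zero, because $w/(1+w^2)$ and all its derivatives are $O(1/|w|)$. The same convergence holds for derivatives. Thus $\psi^R$ and its gradient approach

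$$z_x\,(w_k-C_{x,kk}\partial_k)\,\kappa(w_k/R)$$

and its gradient. This function equals $z_xw_k$ for $|w_k|<R$, and its gradient is bounded uniformly in $R$.

Put $F(w)=Q_n^{-1}m^{-1/2}\sum_jz_jw_{jk_j}$, so that $F(\mu)=0$. By (9) and bounded convergence,

$$\lim_{R\to\infty}\limsup_n\ \mathbb E\|\nabla(a^\top\Psi)(\mu+\xi)-\nabla F\|^2=0 .$$

By Lemma 1(a) and the definition of $H$, the variable $E_a$ is therefore arbitrarily close in $L^2$ to $\eta_0+F(\xi-m^{-1/2}\Gamma\eta)$. The source terms in this variable have variance $O(\max_{k\ge1}n/n_k)=o(1)$. The target term is

$$Q_n^{-1}\big\{\eta_0\|U^{(0)}\|^2/n+\gamma^{(0)\top}\Sigma_0\xi^{(0)}\big\},$$

whose variance is $\sigma_0^2/Q_n$. Combine (13) with Step 3 above. □

## B Localization and Completeness

The first lemma compares correlated noise with independent blocks, in both directions. Part (b) adapts the IMS localization device from spectral theory (see Simon, 1983).

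**Lemma 2** Assume (C1) and (C3). For each $\epsilon>0$ there is an integer $M$ such that the following hold for large $n$ and all disjoint windows $I_1,I_2,\dots$

(a) If the windows are more than $M$ apart, the restriction of $\Omega$ to their union is at most $(1+\epsilon)\bigoplus_i\Omega_{I_iI_i}$.

(b) For $j\in I_i$, put $\theta_j=\frac\pi2\min\{1,\operatorname{dist}(j,\mathbb Z\setminus I_i)/M\}$. Let the *taper* $\mathsf S$ multiply the coordinates at site $j$ by $\sin\theta_j$. Then, padding with zeros,

$$\bigoplus_i\mathsf S\,\Omega_{I_iI_i}\,\mathsf S\preceq(1+\epsilon)\Omega .$$

*Proof.* Since $\Omega$ is a positive combination of the matrices $\Sigma_k^{-1}\otimes d_kd_k^\top$, it suffices to treat $A=\Sigma_k^{-1}\succeq cI$. Write $A=A'+A''$, where $A'$ has bandwidth $M_0$ and $\|A''\|\le c\epsilon/4$.

For (a), take $M\ge M_0$. The off-diagonal blocks then come only from $A''$, and together they have norm at most $2\|A''\|$.

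For (b), take orthonormal vectors $f_0,f_1,\dots$ Put $\omega_j=\sin\theta_j\,f_i+\cos\theta_j\,f_0$ for $j\in I_i$, and $\omega_j=f_0$ outside the windows. Let $\mathcal K$ be their Gram matrix. The entrywise product $A\circ\mathcal K$ equals $\bigoplus_i\mathsf SA_{I_iI_i}\mathsf S$ plus a positive semidefinite matrix.

Since $\|\omega_j-\omega_{j+1}\|\le\pi/M$, we have $|1-\mathcal K_{jj'}|\le(\pi|j-j'|/M)^2/2$. Entrywise multiplication by a correlation matrix does not increase the operator norm. Hence

$$\|A\circ\mathcal K-A\|\le2\|A''\|+O(M_0^3/M^2)\le c\epsilon$$

for large $M$. □

Return to the window experiment of Section 5.1. Integration by parts gives, for polynomial or dictionary functions $\psi$,

$$\mathbb E[\psi s]=\mathbb E[\Gamma_x^\top\nabla\psi].\tag{14}$$

Define an observed *label* $y$ and a set $\mathcal F_y$ of possible means as follows. If $C_x$ is uniformly positive definite, let $y=x$ and $\mathcal F_y=\mathcal M^L$.

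In the dominant case, $C_x=C_x^0\otimes\mathbf{11}^\top$ with $C_x^0$ uniformly positive definite. The differences $\nu_{jk}-\nu_{j1}=w_{jk}-w_{j1}$ are then observed exactly. Let $y$ consist of $x$ and these differences, and let $\mathcal F_y$ be the points of $\mathcal M_*^L$ having these differences. Under the distinctness assumption, $\mathcal F_y$ is a grid of $K^L$ points in an $L$-dimensional affine space.

In either case, let $\phi_y$ be the density of $\zeta$ on its support, and let $p_y$ be the density of $w$ given $y$.

**Lemma 3** In both cases, $\mathcal U_L^\perp$ equals the closed span $\mathcal N$ of the functions

$$g(y)\,\phi_y(w-\nu(y))/p_y(w),$$

where $g(y)$ and $\nu(y)\in\mathcal F_y$ are bounded and measurable.

*Proof.* These functions are square integrable because $G_L$ has compact support. They are orthogonal to $\mathcal U_L$ by (5). It remains to show that a function $F$ orthogonal to both spaces is zero.

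The label is bounded, and $\mathcal U_L$ contains $g(y)P^\diamond$ for every polynomial $g$ and $P\in\mathbb I(\mathcal M^L)$. Using countable spanning sets and continuity in $\nu$, we obtain for almost every $y$

$$\mathbb E_\zeta F(y,\nu+\zeta)=0\quad(\nu\in\mathcal F_y),\qquad \int FP^\diamond p_y=0\quad(P\in\mathbb I(\mathcal M^L)).\tag{15}$$

Fix such a $y$. We show that the first property makes $F$ an $L^2(p_y)$ limit of such $P^\diamond$. The second property then forces $F=0$.

*Positive definite case.* After a linear change of variables, $\phi=\phi_y$ is standard normal and $\mathcal F_y$ is still a cone. Compact support implies that $\lambda=p_y/\phi$ satisfies $\|\nabla\log\lambda\|\le R$ for some $R$. So $\lambda$ and $1/\lambda$ have all moments under $\phi$. Hölder's inequality gives continuous inclusions

$$L^{r_2}(\phi)\subset L^2(p_y)\subset L^{r_1}(\phi)\qquad(1\le r_1<2<r_2).\tag{16}$$

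Let $\mathsf T_tf(w)=\mathbb Ef(e^{-t}w+\sqrt{1-e^{-2t}}\,\zeta)$ be the Ornstein–Uhlenbeck semigroup. For smooth compactly supported $f$ and $f_t=\mathsf T_tf$, the weighted energy calculation of Davies (1989) gives

$$\frac d{dt}\int f_t^2\lambda\phi=-2\int\|\nabla f_t\|^2\lambda\phi-2\int f_t\nabla f_t^\top\nabla\lambda\,\phi\le\frac{R^2}2\int f_t^2\lambda\phi .$$

Thus $\mathsf T_t$ has norm at most $e^{R^2t/4}$ on $L^2(p_y)$. By density, $\mathsf T_{2t}F\to F$ in that space as $t\downarrow0$.

By Nelson's (1973) theorem, $\mathsf T_t$ maps $L^r(\phi)$ boundedly into $L^{r'}(\phi)$ whenever $r'-1\le e^{2t}(r-1)$. With (16), this shows $\mathsf T_tF\in L^2(\phi)$. Write its Hermite expansion as $\sum_iP_i^\diamond$, with $P_i$ homogeneous of degree $i$. For $\nu\in\mathcal F_y$ and $r\ge0$,

$$\sum_ir^iP_i(\nu)=\mathbb E\,\mathsf T_tF(r\nu+\zeta)=\mathbb EF(e^{-t}r\nu+\zeta)=0,$$

because $\mathcal F_y$ is a cone. Hence every $P_i$ vanishes on $\mathcal F_y$.

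By Nelson's theorem again, the series $\mathsf T_{2t}F=\sum_ie^{-it}P_i^\diamond$ (with $i$ the integer degree) converges in some $L^{r_2}(\phi)$ with $r_2>2$. By (16) it converges in $L^2(p_y)$. Letting $t\downarrow0$ gives the approximation.

*Dominant case.* Polynomials are dense in $L^2(p_y)$, since $p_y$ has exponential moments. The first part of (15) defines a closed subspace of finite codimension, so the polynomials in this subspace are dense in it.

Such a polynomial is the Hermite version of its mean function, which vanishes on the grid $\mathcal F_y$. In coordinate $j$, the grid values are the simple roots of $\prod_k\nu_{jk}$. Successive polynomial division therefore writes the mean function as $\sum_jP_j(\nu)\prod_k\nu_{jk}$, the restriction of a member of $\mathbb I(\mathcal M_*^L)$. Taking Hermite versions commutes with this restriction, because $C_x\nabla$ differentiates only along the affine space. □

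## C Efficiency

Put $u=u_L=(\Lambda^{-1}+J_L)^{-1}e_0/v^{(L)}$. Then

$$u_0=1,\qquad u^\top(\Lambda^{-1}+J_L)u=1/v^{(L)}.$$

Since $J_L\preceq L^{-1}\mathbb E\,\Gamma_x^\top C_x^+\Gamma_x$, the quantities $\|J_L\|$, $1/v^{(L)}$ and $\|u_L\|$ are bounded uniformly in $L$. In the dominant case, we identify $u$ with $e_0\in\mathbb R^{K+1}$.

### C.1. Upper Bound in Theorem 2.1

Fix $\epsilon$, take $M$ from Lemma 2, and fix $L$. As $R\to\infty$, the function (6) converges to $gP^\diamond$ in $L^2$. So we can choose a finite combination $\psi=\sum_ba_b\psi_b$ of window length $L$ that is arbitrarily close to $v^{(L)}u^\top\Pi s/L$.

Along any sequence with profile $G$, weak convergence and (14) give $H^\top a\to\mathbb E[\psi s]$. This limit is arbitrarily close to $v^{(L)}J_Lu$. In the dominant case the deleted coordinates do not matter, because they are bounded and $\Lambda_{n,kk}\to0$.

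Split the windows into $L+M$ classes according to their starting point modulo $L+M$. Apply Lemmas 2(a) and 1(b) within each class, and Cauchy–Schwarz across classes. This gives

$$\limsup_n a^\top\Xi a\le(1+\epsilon)(L+M)\,\mathbb E\psi^2 .$$

Now use (13) and the identity $e_0-v^{(L)}J_Lu=v^{(L)}\Lambda^{-1}u$. Letting the approximation error vanish,

$$\limsup_nv_n\le(v^{(L)})^2\Big\{u^\top\Lambda^{-1}u+(1+\epsilon)\Big(1+\frac ML\Big)u^\top J_Lu\Big\}\le(1+\epsilon)\Big(1+\frac ML\Big)v^{(L)}.$$

Therefore

$$\limsup_nv_n\le\liminf_Lv^{(L)}.\tag{17}$$

### C.2. Lower Bound in Theorem 2.1

We prove (ii) with $\bar v=\limsup_Lv^{(L)}$ in place of $v(G)$.

We use the Hájek–Le Cam theorem in the following form (van der Vaart, 1998, Chapters 8–9). Given a loss $\ell$ and numbers $i_*,\epsilon_0>0$, there is a finite set $\mathcal T\subset\mathbb R$ with this property. In any locally asymptotically normal family with scalar local parameter $t$ and information at most $i_*$, all randomized estimators satisfy

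$$\liminf_n\max_{t\in\mathcal T}\mathbb E_t\,\ell(\hat t-t)\ge\mathbb E\,\ell(N(0,1/i_*))-\epsilon_0 .\tag{18}$$

Fix $\epsilon_0$, put $i_*=1/\bar v+\epsilon_0$, and take this $\mathcal T$. Next take a small $\epsilon$, and $M$ from Lemma 2. Finally take $L\ge M/\epsilon$ with $1/v^{(L)}\le1/\bar v+\epsilon$. Implied constants below do not depend on $\epsilon$ or $L$.

*Step 1: a regression submodel.* Given $\tau\in\mathbb R^{K+1}$ and $\mu\in\mathcal M^m$, set $\rho=\tau/\sqrt n$ and $\beta^{(k)}_{S^c}=0$. Define $\beta_S^{(k)}$ by

$$\sqrt n\,(\beta_S^{(k)}+\gamma^{(k)}\rho_k)=\Omega_k(I\otimes d_k^\top)\,\Omega^{-1}(\mu+m^{-1/2}\Gamma\tau).$$

Multiplying by $I\otimes d_k$ and summing over $k$ shows that the discrepancies equal $\mu$. So this parameter belongs to $\Theta_n$.

Let $T=\sqrt n\rho^\circ$ and $Z=W^\circ+m^{-1/2}\Gamma T$. Substituting the display into the Gaussian likelihood shows that $(T,Z)$ is sufficient in this submodel. The two statistics are independent, with

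$$T\sim N(\tau,\Lambda_n),\qquad Z\sim N(\mu+m^{-1/2}\Gamma\tau,\Omega).\tag{19}$$

We may thus regard $\sqrt n\check\rho$ as a randomized function of $(T,Z)$.

*Step 2: an auxiliary i.i.d. experiment.* By Lemma 3, there is a finite sum $f=\sum_lg_l(y)\phi_y(w-\nu_l(y))/p_y(w)$ with

$$\mathbb E(u^\top s-f)^2\le L(u^\top J_Lu+\epsilon).$$

Since $\mathbb E[s\mid y]=0$, replacing $f$ by $f_0=f-\sum_lg_l(y)$ does not increase this error.

Let $G_y$ be the conditional law of $\nu$ given $y$, and let $\pi_y$ be the average of the point masses $\delta_{\nu_l(y)}$. Define

$$G_y^\theta=(1-\epsilon)\Big\{G_y-\theta\sum_lg_l(y)\big(\delta_{\nu_l(y)}-G_y\big)\Big\}+\epsilon\pi_y .$$

Its density with respect to $G_y^0$ is one plus $\theta$ times a bounded function. So it is a probability law on $\mathcal F_y$ for small $|\theta|$.

Draw $y$ from its original law and $\nu\sim G_y^\theta$, and observe $y$ and $w=\nu+\theta\Gamma_xu+\zeta$. The complete-data model is differentiable in quadratic mean at zero. Hence so is the observed model, with the conditional expectation of the complete-data score as its score (Le Cam and Yang, 1988). That score is

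$$\frac{(1-\epsilon)(u^\top s-f_0)p_y+\epsilon s'p'_y}{(1-\epsilon)p_y+\epsilon p'_y},$$

where $p_y'$ and $s'$ are the density and shift score under $\pi_y$. Since $s'$ has second moment $O(L)$ under $p'_y$, Jensen's inequality bounds the information by $L\{u^\top J_Lu+O(\epsilon)\}$.

Now observe $N\sim m/L$ independent copies at $\theta=t/\sqrt m$, together with an independent $T\sim N(tu,\Lambda_n)$. This family is locally asymptotically normal in $t$. Its information is at most $1/v^{(L)}+O(\epsilon)$, which is at most $i_*$ for small $\epsilon$.

*Step 3: placing the copies.* There are disjoint windows $I_1,\dots,I_N$ of length $L$, with $NL/m\to1$, whose marks have empirical law converging to the $x$-marginal of $G_L$. To find them, cut $S$ into about $\sqrt m$ equal segments, and tile each from an independent uniform offset modulo $L$. The resulting average of a bounded test function has the correct limiting mean and variance $o(1)$. So suitable deterministic offsets exist.

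The marks $x_i$ of the auxiliary copies have the same limiting empirical law. We can therefore reorder the copies, using only their marks, so that $N^{-1}\sum_i\|x_i-x_{I_i}\|\xrightarrow{p}0$.

Call $i$ *good* if $\|x_i-x_{I_i}\|\le\epsilon'$. Here the fixed number $\epsilon'\le\epsilon$ is so small that, for large $n$, good indices satisfy

$$C_{x_i}\preceq(1+\epsilon)\Omega_{I_iI_i}.$$

With comparable sources this follows from uniform positive definiteness. With dominant sources, compare $C^0_{x_i}$ with $(\Omega_0)_{I_iI_i}$ and use $\Omega\succeq\Omega_0\otimes\mathbf{11}^\top$. All but $o_p(N)$ indices are good.

*Step 4: simulating the correlated data.* Put $\bar{\mathsf S}=\mathsf S/(1+\epsilon)$. Define $\mu_{I_i}=\bar{\mathsf S}\nu_i$ on good windows, and $\mu_j=0$ elsewhere. Because $\mathcal M$ is a cone, $\mu\in\mathcal M^m$. By Lemma 2(b),

$$\Omega'=\Omega-\bigoplus_{i\text{ good}}\bar{\mathsf S}\,C_{x_i}\bar{\mathsf S}\succeq0 .\tag{20}$$

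From the observed auxiliary data, form $Z'$ by placing $\bar{\mathsf S}w_i$ on the good windows and adding independent $N(0,\Omega')$ noise. Given all labels and latent means,

$$Z'\sim N(\mu+tb',\Omega),$$

where $b'$ equals $m^{-1/2}\bar{\mathsf S}\Gamma_{x_i}u$ on good windows and zero elsewhere. Model (19) with $\tau=tu$ has the same form, with $b=m^{-1/2}\Gamma u$ in place of $b'$.

The taper differs from one on a fraction at most $2M/L\le2\epsilon$ of the sites. Hence $\|b-b'\|^2=O(\epsilon)+o_p(1)$.

The same bound holds for $(b-b')^\top\Omega^{-1}(b-b')$. With comparable sources, $\Omega^{-1}$ is bounded. With dominant sources, $b-b'$ has the form $h\otimes\mathbf 1$, and $(h\otimes\mathbf 1)^\top\Omega^{-1}(h\otimes\mathbf 1)\le h^\top\Omega_0^{-1}h$.

For $t\in\mathcal T$, the conditional law of $(T,Z')$ is therefore within $O(\sqrt\epsilon)+o_p(1)$ of (19) in total variation.

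*Step 5: the profile is preserved.* The empirical law of $(x_i,\nu_i)$ converges in probability to a law within $\epsilon$ of $G_L$ in total variation. Under $G_L$, each subwindow of length $l\le L$ has law $G_l$.

All but a fraction $O((M+l)/L)+o_p(1)$ of the length-$l$ windows lie in the untapered part of a good window. There $\mu=\nu/(1+\epsilon)$, and the marks differ by at most $\epsilon$.

Measure the distance from $G$ by $\sum_l2^{-l}\min(1,\mathrm{BL}_l)$, where $\mathrm{BL}_l$ is the bounded Lipschitz distance between the empirical length-$l$ law and $G_l$. For small $\epsilon$, this distance is below $\epsilon_0$ with probability tending to one, for every $t\in\mathcal T$.

*Step 6: conclusion.* Apply $\sqrt n\check\rho$ to $(T,Z')$. This is an estimator of $t=\sqrt n\rho_0$ in the auxiliary experiment, so (18) applies.

The loss is bounded. By Steps 4 and 5, for small $\epsilon$ and all large $n$, some realization of $\mu$ and some $t\in\mathcal T$ therefore give a parameter in $\Theta_n$ with two properties. It is within $\epsilon_0$ of $G$, and the risk of $\check\rho$ there is at least $\mathbb E\,\ell(N(0,1/i_*))-3\epsilon_0$.

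Letting $\epsilon_0\downarrow0$ slowly with $n$ produces a deterministic sequence with profile $G$. This proves (ii) with $\bar v$.

Finally, apply this lower bound to $\hat\rho$ itself, with a loss strictly increasing in $|t|$. Theorem 1.1 and (17) give $\limsup_Lv^{(L)}\le\liminf_Lv^{(L)}$. So $v(G)$ exists, and both parts of Theorem 2.1 follow. □

### C.3. Corollary 1 and Theorem 2.2

**Proof of Corollary 1.** Apply Theorem 2.1(ii) to the midpoint of the interval, with a loss between $1\{|t|>h+2\epsilon\}$ and $1\{|t|>h+\epsilon\}$. This gives $\mathbb P(|N(0,v(G))|>h+2\epsilon)\le\alpha$ for every $\epsilon>0$. Attainment follows from Theorems 1.1 and 2.1(i). □

**Proof of Theorem 2.2.** For $L=1$, the vector $\Gamma_xe_0$ is a multiple of $\mathbf 1$.

Suppose (11) holds, and put $h(x,\nu)=\nabla P(\nu)^\top\Gamma_xe_0$ and $P_1=hP$. Then $P_1^\diamond\in\mathcal U_1$, and $\nabla P_1^\top\Gamma_xe_0=h^2$ on $\mathcal M$. By (14),

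$$\mathbb E[P_1^\diamond s_0]=\mathbb Eh^2>0 .$$

Some finite dictionary combination, with coefficients $a$, therefore satisfies $a^\top He_0\to h_0>0$ along every sequence with profile $G$. Since $H$ and $\Xi$ are bounded and $\Lambda_n$ is diagonal,

$$v_n[ra]=\Lambda_{00}-2r\Lambda_{00}h_0+O(r^2)+o(1).$$

A small $r>0$ and (13) prove the first assertion.

Suppose now that (11) fails. Take $P\in\mathbb I(\mathcal M^L)$. Fixing all but one of its blocks at points of $\mathcal M$ gives a member of $\mathbb I(\mathcal M)$. That ideal has a countable linear basis, so the failure of (11) holds for all its members outside a single null set. Summing over blocks gives

$$\nabla P(\nu)^\top\Gamma_xe_0=0\qquad G_L\text{-almost surely.}$$

With comparable sources, $\Omega\succeq c'I$ for some $c'>0$. Repeat Section C.2 with $u=e_0$, $\bar v=\Lambda_{00}$ and $M=1$, using $c'I$ in place of $C_x$ as the auxiliary noise covariance. Lemma 3 applies to this covariance. By (14) and the last display, $\Pi s_0=0$, so the information in Step 2 is at most $1/\Lambda_{00}+O(\epsilon)$.

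Condition (C3) entered that argument only through (20), which now follows directly from $\Omega\succeq c'I$. The remaining steps are unchanged and give the lower bound $\Lambda_{00}$. □
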